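# Optimal Fairness Amortization by Sorting in Every Exposure Model with a Conservation Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness of exposure is usually reached by amortizing over a sequence of rankings. Kletti, Renders and Loiseau (SIGIR'22) computed optimal fairness-utility trade-offs for the Dynamic Bayesian Network (DBN) click model. Their method rests on a conservation law: a weighted sum of the exposures is the same for all rankings. They also observed, without proof, that a controller which sorts the items by their exposure deficits looks Pareto-optimal and converges faster than their exact method.

We determine when sorting works and how well. We first classify the exposure models with a conservation law. They form a single family, the *budget models*, which contains the DBN and all position based models. Outside this family the controller can stay unfair forever. Inside it, the controller keeps each of $n$ items within $O(\log n)$ impressions of its target at all times, even when the target moves adversarially. No online policy does better: the controller is optimal up to an additive constant for every DBN, exactly optimal for every convex position discount, and optimal to leading order throughout the classified family. Finally, with a utility term the controller is Pareto-optimal for position based models but not always for the DBN. Dividing each score by the item's conserved weight makes it Pareto-optimal, with error $O(\log n/t)$ after $t$ rankings.

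## 1 Introduction

One ranking can rarely give every item the exposure it merits, so fair ranking systems compensate over time [7, 24]. Most of the theory concerns the expected exposure of a distribution over rankings. A producer, however, is affected by the rankings that have actually been shown. The quantity that matters is the *lag*, the difference between the exposure owed so far and the exposure received.

Kletti, Renders and Loiseau [17] studied the polytope of feasible exposures, the *expohedron*, for the DBN model. They showed that it lies in a hyperplane, described its faces, and derived algorithms that compute optimal distributions over at most $n$ rankings. Their paper raises two questions.

The first concerns the scope of this geometry. It holds for the Position Based Model (PBM) [16] and for the DBN, whose formulas look unrelated. A click model with rank-dependent continuation is noted in [17] as not being covered. Which other models have the same structure?

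The second concerns a baseline, the controller of Thonet and Renders [25]. It performs one sort per ranking and needs no precomputation. In the experiments of [17] it nearly traces the Pareto front, and it approaches fairness more quickly than the exact method. Is it optimal?

Our contributions are as follows.

1. We classify the exposure models that have a conservation law with one weight per item type. They are also exactly the models with an index rule for optimal ranking, and exactly those in which the controller always attains fairness (Theorem 1).
2. We prove that in all these models the controller has lag at most $16\ln(1+n/2)$. The bound is independent of the time, the model parameters and the sequence of feasible targets (Theorem 2).
3. We prove matching lower bounds for all online policies. For the DBN we find the optimal lag up to an additive constant. For convex position discounts, such as that of DCG, we find it exactly (Theorem 3).
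4. We settle the Pareto-optimality of the controller. It holds for the PBM, fails for the DBN, and is restored by rescaling the scores (Theorem 4).

The upper bounds come from one invariant, which applies to any submodular function satisfying a curvature condition. It also extends the logarithmic bound for the greedy multi-processor cup game [18] to processors of different speeds.

## 2 Related Work

**Expohedra.** The expohedron was introduced for the PBM in [16], extended to the DBN in [17], and used for groups in [20]. Delivering a distribution over $n$ rankings with a balanced sequence [26] bounds the error in the count of each ranking. This directly gives a lag of $O(n)$.

**Controllers.** Morik et al. [21] prove an $O(1/t)$ rate for a related controller. They assume that ranking one group above another always gives it at least as much exposure per unit of merit, which is very restrictive for individual items. Usunier, Do and Dohmatob [13] obtain sorting policies for the PBM from the Frank–Wolfe method. The same method underlies herding, whose $O(1/t)$ rate has a constant that blows up as the target approaches the boundary [5]. Greedy tracking has bounded error on every fixed polytope [2], with a bound that depends on the polytope. None of these results gives a lag logarithmic in $n$.

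**Chairman assignment and cup games.** If only the first rank is seen, our problem is the chairman assignment problem. Constant lag is then possible offline [19, 26], while online the greedy rule is optimal and has harmonic lag [10]; see also [1, 12]. Kuszmaul [18] proved a logarithmic bound for several identical processors, which correspond to several equally visible ranks. Cup games over matroids are studied in [4].

We borrow two ideas from this literature: invariants on the sums of the largest deficits, and an adversary that discards an item once it has been served. The new difficulty is that every rank receives a different exposure, and that this exposure depends on the items above it.

**Conservation laws and index rules.** The route from conservation laws to polymatroids and index rules is classical [15, 23]. For cascade-type models, the polymatroid appears in [3] and an index rule in [6]. Users who stop after a number of relevant documents were considered in [9, 14]. The new part of Theorem 1 is the converse, that no other model qualifies. Its closest relative is the characterization of priority index rules for delay costs by Rothkopf and Smith [22].

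## 3 Model

**Setting.** Every item has a *type* $r$ in an arbitrary set, for instance its relevance. A *list* is a finite set $V$ of $n$ items, in which types may repeat. A ranking $\pi$ puts item $\pi(k)$ at rank $k$. For a vector $z$ we write $z(S)=\sum_{i\in S}z_i$, and $\odot$ is the element-wise product.

**Exposure model.** An exposure model is a function $\varepsilon$ on finite sequences of types, with $\varepsilon(\emptyset)=1$ and $0\le\varepsilon(\sigma,r)\le\varepsilon(\sigma)$. It gives the probability that the user reads past the sequence. Thus
$$\mathcal E_{\pi(k)}(\pi)=\varepsilon(r_{\pi(1)},\dots,r_{\pi(k-1)}).$$
This covers every user who reads from the top down, with arbitrary memory. The model is *strict* if $\varepsilon(r)<1$ for every type $r$. The expohedron $\Pi(V)$ is the convex hull of the vectors $\mathcal E(\pi)$, and its points are called *feasible*.

**Lag.** In round $t$ a policy shows a ranking $\pi_t$, and a feasible target $x_t$ is then revealed. The target may be constant, or it may change as merits are re-estimated. The *deficit* is
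$$d_t=\sum_{s\le t}\bigl(x_s-\mathcal E(\pi_s)\bigr).$$
The *lag* of a policy on $V$ is the supremum of $|d_{t,i}|$ over all times, items and target sequences. The targets may depend on the rankings already shown. We write $L^*$ for the infimum of the lag over all policies.

**Controller.** The controller chooses $\pi_{t+1}$ by sorting $d_t$ in decreasing order, with ties broken by a fixed order of the items. We write $L^{\mathrm{ctrl}}$ for its lag.

**Utility and unfairness.** Given relevances $\rho\in[0,1]^n$ and a fixed target $\mathcal E^*$, the objectives of [17] are the utility $\rho^\top\mathcal E$ and the unfairness $\|\mathcal E-\mathcal E^*\|_2$. For a gain $g>0$, let $\mathcal E^g$ maximize
$$\rho^\top\mathcal E-\tfrac g2\|\mathcal E-\mathcal E^*\|_2^2$$
over $\Pi(V)$. Equivalently, $\mathcal E^g$ is the Euclidean projection of $\zeta=\mathcal E^*+\rho/g$ on $\Pi(V)$. By Lagrange duality, these points and the point of least unfairness make up the Pareto front.

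The controller *with gain* $g$ starts with any ranking and then sorts by
$$\rho+g(\mathcal E^*-\bar{\mathcal E}_t),\qquad \bar{\mathcal E}_t=\frac1t\sum_{s\le t}\mathcal E(\pi_s). \tag{1}$$
This is the score in [17], with the current exposure read as a running average. Remark 1 treats a cumulative variant.

## 4 Exposure models with a conservation law

**Budget models.** A *budget model* consists of a number $p_r\in(0,1]$ for every type and a random budget $K\in\{1,2,\dots,\infty\}$. Each item $i$ that the user reads consumes one unit of budget with probability $p_i=p_{r_i}$, independently of everything else. The user leaves when the budget is spent. If $N_S$ is the number of units consumed by a set $S$, then
$$\varepsilon(S)=\Pr(N_S<K).$$
We put $P=p(V)\le n$.

The PBM is the case $p\equiv1$. The DBN is the case $K=1$, with
$$p_i=1-\gamma+\gamma\kappa\rho_i .$$
For $\gamma<1$ this is $1-\gamma$ times the normal vector $\nu$ of [17]. Appendix B discusses other click models.

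**Properties.** Let $f$ be a submodular function on the subsets of $V$, with $f(\emptyset)=0$. Its *base polytope* is
$$B(f)=\{z:\ z(S)\le f(S)\text{ for all }S,\ z(V)=f(V)\}.$$
Let $v^\pi$ be the vector with $v^\pi(S)=f(S)$ for every prefix $S$ of $\pi$. We use the following facts of Edmonds [15].

- $B(f)$ is the convex hull of the vectors $v^\pi$.
- If $\pi$ sorts $\lambda$ in decreasing order, then $v^\pi$ maximizes $\lambda^\top z$ over $B(f)$. Every maximizer has $z(S)=f(S)$ on each upper level set $S$ of $\lambda$.
- A vector on $V'\subseteq V$ that satisfies $z(S)\le f(S)$ for all $S\subseteq V'$ is dominated on $V'$ by a point of $B(f)$.

**Proposition 1.** *In a budget model, $f(S)=\mathbb E\min(N_S,K)$ is submodular and $p\odot\mathcal E(\pi)=v^\pi$. Hence $p\odot\Pi(V)=B(f)$. To test whether $x$ is feasible, it suffices to check the constraints on the $n$ prefixes of a ranking that sorts $x$.*

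All proofs are in Appendix A. Proposition 1 extends the hyperplane and the membership test of [17] to all budget models. The next theorem shows that the family cannot be enlarged.

**Theorem 1.** *For a strict exposure model, the following are equivalent.*

*(a) Conservation law. There are weights $\nu_r>0$ such that, on every list, $\sum_i\nu_{r_i}\mathcal E_i(\pi)$ does not depend on $\pi$.*

*(b) Index rule. There is a function $J$ such that, for every list and all item values $b_i>0$, every ranking that sorts $J(r_i,b_i)$ in decreasing order maximizes $\sum_i b_i\mathcal E_i(\pi)$.*

*(c) The controller attains fairness. For every list $V$, if each round presents a sublist $V_t\subseteq V$ and a target in $\Pi(V_t)$, then the controller achieves $d_t/t\to0$. Absent items keep their deficits.*

*(d) The model is a budget model.*

## 5 Analysis of the controller

From now on the list is fixed, as in [17]. This is necessary for a logarithmic bound: changing sublists contain the carpool problem, whose online lag is linear in $n$ [10].

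### 5.1 Barriers

Fix a submodular function $f$ with $f(\emptyset)=0$ and *widths* $q_i>0$. Put $Q=q(V)$. For disjoint sets $A,S,U$, let
$$I(S;U\mid A)=f(A\cup S)+f(A\cup U)-f(A)-f(A\cup S\cup U).$$
This is what $S$ loses when it is placed after $A\cup U$ instead of directly after $A$.

For a concave function $\phi$ on $[0,Q]$, let
$$G_\phi(\alpha,s,u)=\phi(\alpha+s)-\frac{u\,\phi(\alpha)+s\,\phi(\alpha+s+u)}{s+u}$$
be the gap between $\phi$ and one of its chords. We call $\phi$ a *barrier* for $(f,q)$ if
$$I(S;U\mid A)\le G_\phi\bigl(q(A),q(S),q(U)\bigr) \tag{2}$$
for all disjoint $A,S,U$ with $S,U$ nonempty.

The *height* of $\phi$ is $H=\phi'(0)-\phi'(Q)$, with one-sided derivatives. Adding an affine function changes neither (2) nor $H$. A barrier is *normalized* if $\phi(0)=\phi(Q)=0$. In that case $-H\le\phi'(Q)\le0\le\phi'(0)\le H$.

**Lemma 1.** *Let $\phi$ be a barrier with $\phi(0)=0$. Suppose that $m(S)\le\phi(q(S))$ for all $S$, and that $\pi$ sorts $m_i/q_i$ in decreasing order. Then*
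$$m(S)-v^\pi(S)+f(S)\le\phi(q(S))\qquad\text{for all }S.$$

**Lemma 2.** *Let $\phi$ be a normalized barrier of height $H$. Let $m_t=m_{t-1}-v^{\pi_t}+z_t$, where $\pi_t$ sorts $m_{t-1,i}/q_i$ in decreasing order. The following hold for all $t$ and $i$.*

*(a) If $m_0\le0$ and $z_s(S)\le f(S)$ for all $s,S$, then $m_{t,i}/q_i\le\phi'(0)$.*

*(b) If $m_0\ge0$ and every $z_s$ lies in $B(f)$, then $m_{t,i}/q_i\ge\phi'(Q)$.*

*(c) Suppose $m_0=0$ and every $z_s$ equals the same arbitrary vector $z$. Let $\hat z$ minimize $\sum_j(z_j-\hat z_j)^2/q_j$ over $B(f)$. Then*
$$\Bigl|t\hat z_i-\sum_{s\le t}v_i^{\pi_s}\Bigr|\le q_iH.$$

Condition (2) is linear in $(f,\phi)$. It is therefore enough to build barriers for a deterministic budget and to average them.

**Lemma 3.** *Let $f_k(S)=\mathbb E\min(N_S,k)$ and $q=p$.*

*(a) There is a barrier of height at most $16\ln(1+P/2)$.*

*(b) There is a barrier of height at most $\ln(1+P)+C_k$, where $C_k$ depends only on $k$. For $k=1$ we can take $C_1=8$, and the normalized barrier has $\phi'(0)\le\ln(1+P)+7$ and $\phi'(P)\ge-3$.*

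### 5.2 The optimal lag

**Theorem 2.** *In every budget model and on every list,*
$$L^{\mathrm{ctrl}}\le16\ln(1+P/2)\le16\ln(1+n/2).$$

**Theorem 3.** *The controller is optimal in the following senses.*

*(i) For every DBN model and every list,*
$$\ln(1+P)-1\le L^*\le L^{\mathrm{ctrl}}\le\ln(1+P)+7.$$
*Moreover, the controller never over-exposes an item by more than $3$.*

*(ii) For every PBM with a convex sequence of weights $1=w_1\ge\dots\ge w_n\ge0$,*
$$L^*=L^{\mathrm{ctrl}}=\sum_{j=1}^{n-1}\frac{w_1-w_{j+1}}{j}.$$

*(iii) For every fixed strict budget model, both $L^*$ and $L^{\mathrm{ctrl}}$ equal*
$$\bigl(\Pr(K<\infty)+o(1)\bigr)\ln P$$
*as $P\to\infty$, uniformly over lists.*

*For policies that see $x_t$ before choosing $\pi_t$, the lower bounds decrease by at most $1$.*

For example, take a thousand items and the parameters $\gamma=0.5$, $\kappa=0.7$ of [17]. Then no item ever falls 14 impressions behind. Part (ii) covers the DCG, rank-biased precision and reciprocal rank discounts.

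**Remark 1 (cumulative scores).** Suppose the controller sorts by $\rho+g\,d_t$. Apply Lemma 2(a) from $m_0=p\odot(\rho-\mathbf 1)/g$ and Lemma 2(b) from $m_0=p\odot\rho/g$. Both starting points produce this controller's rankings, so its lag is at most $16\ln(1+P/2)+1/g$.

**Remark 2 (groups).** Inequality (2) remains true when restricted to unions of disjoint groups. Hence Theorem 2 also bounds the $p$-weighted mean deficit of each group, when the groups are ranked as blocks by that mean. For the PBM this is the usual mean over the group.

**Remark 3 (cup games).** Let processors have speeds $1=w_1\ge\dots\ge w_n\ge0$. In each round the $k$-th fastest removes up to $w_k$ from the $k$-th fullest cup. An adversary then adds at most $f(S)=w_1+\dots+w_{|S|}$ to each set $S$ of cups.

Take the barrier of Theorem 2 with $\phi(0)=0$ and $\phi'(n)=1$. Then $\phi(|S|)-f(S)$ is nondecreasing in $S$, so the conclusion of Lemma 1 survives when negative fills are reset to zero. Starting from empty cups, the backlog is therefore at most $1+16\ln(1+n/2)$.

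### 5.3 Pareto-optimality

**Theorem 4.** *Let $g>0$ and $\zeta=\mathcal E^*+\rho/g$.*

*(i) In a budget model, let $\hat{\mathcal E}$ minimize $\sum_ip_i(\zeta_i-\mathcal E_i)^2$ over $\Pi(V)$. The controller (1) satisfies*
$$\|\bar{\mathcal E}_t-\hat{\mathcal E}\|_\infty\le\frac{16\ln(1+n/2)}{t}.$$
*For the PBM, $\hat{\mathcal E}$ is the Pareto-optimal point $\mathcal E^g$.*

*(ii) Consider a DBN with $0<\gamma<1$ and $\kappa>0$. If $\mathcal E^*$ is feasible and $\hat{\mathcal E}$ lies in the relative interior of $\Pi(V)$, then $\hat{\mathcal E}$ is Pareto-optimal. However, there is a list of four items with a feasible target for which $\hat{\mathcal E}$ is not Pareto-optimal for any sufficiently large $g$.*

*(iii) In a DBN with $\gamma<1$, divide the $i$-th score in (1) by $p_i$ before sorting. Then*
$$\|\bar{\mathcal E}_t-\mathcal E^g\|_\infty\le\frac{\ln(1+n)+8}{(1-\gamma)^2\,t}.$$

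Part (ii) helps explain the experiments of [17]. The original controller follows the Pareto front exactly until it meets the boundary of the expohedron, and it can deviate only there.

## 6 Conclusion

The PBM and the DBN are two extremes of one family of exposure models, and this family is exactly where sorting works. Within it, sorting by deficit attains the best possible online lag, in the senses of Theorem 3. After a rescaling, it also reaches every point of the DBN Pareto front with logarithmic cumulative error.

Our lower bounds use moving targets. We do not claim that the controller is optimal for a fixed target known in advance, where schedules that plan ahead can do better [26]. We also leave open overlapping groups, and relevances that change from one query to the next.

# Appendices

## A Proofs

### Proof of Proposition 1

For $i\notin S$ we have
$$f(S+i)-f(S)=p_i\Pr(N_S<K)=p_i\,\varepsilon(S).$$
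This is nonincreasing in $S$, which proves the first claims.

The prefix test follows the threshold argument used for reduced form auctions [8]. Let $S$ be an inclusion-maximal minimizer of $f(S)-\sum_{i\in S}p_ix_i$. Comparing $S$ with $S-i$ and $S+j$ gives
$$x_i\ge\varepsilon(S-i)\ge\varepsilon(S)>x_j\qquad(i\in S,\ j\notin S).$$
So $S$ is a prefix of every ranking that sorts $x$. If any inequality is violated, then so is the one for $S$. ∎

### Proof of Theorem 1

**(d) implies (a), (b) and (c).** Proposition 1 gives (a) with $\nu=p$, and (b) with $J(r,b)=b/p_r$. It also shows that the controller's ranking maximizes $\sum_{i\in V_t}p_id_{t-1,i}\,\mathcal E_i$ over $\Pi(V_t)$. Since $x_t\in\Pi(V_t)$, the cross term in the expansion of $\sum_ip_id_{t,i}^2$ is nonpositive. This sum therefore grows by at most $n$ per round, and $d_t=O(\sqrt t)$.

In the next two implications, put $\nu_r=1-\varepsilon(r)>0$.

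**(b) implies (a).** On a list of two items, ranking $i$ first rather than $j$ gains $b_i\nu_j-b_j\nu_i$. So $b_i/\nu_i>b_j/\nu_j$ forces $J(r_i,b_i)>J(r_j,b_j)$.

Now take any ranking $\pi$ of any list, and set $b_{\pi(k)}=\nu_{\pi(k)}(1+\delta/k)$ with $\delta>0$. The index rule selects $\pi$, so $\pi$ is optimal. Letting $\delta\to0$ shows that $\pi$ maximizes $\nu^\top\mathcal E$. Since $\pi$ was arbitrary, $\nu^\top\mathcal E$ is constant.

**(c) implies (a).** Suppose $\nu^\top\mathcal E$ is not constant on some list $V$. Start from $d=0$ and present $V$. If the controller shows $\pi$, choose a target $\mathcal E(\pi')$ with $\nu^\top\mathcal E(\pi')\ne\nu^\top\mathcal E(\pi)$. The weighted mean $c=\nu^\top d/\nu(V)$ is now nonzero.

While $d\ne c\mathbf 1$, choose items with $d_i>c>d_j$ and present the sublist $\{i,j\}$. The controller ranks $i$ first. A feasible target can then change $(d_i,d_j)$ by $\xi(-\nu_j,\nu_i)$ for any $\xi\in[0,1]$, which preserves $c$. Finitely many such rounds bring one of the two deficits exactly to $c$.

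Thus we reach $d=c\mathbf 1$ in finitely many rounds. The controller ignores a common shift of all deficits, so the same rounds can be repeated forever. The deficits grow linearly, contradicting (c).

**(a) implies (d).** Lists of two items give $\nu_r(1-\varepsilon(r'))=\nu_{r'}(1-\varepsilon(r))$. So $\nu_r$ is proportional to $1-\varepsilon(r)$ and is bounded. Rescale it to weights $p_r$ with $\sup_rp_r=1$.

For a multiset $S$ of types, let $f(S)$ be the conserved value of $p^\top\mathcal E$. Appending a type $r$ to any ordering $\sigma$ of $S$ gives
$$f(S+r)-f(S)=p_r\,\varepsilon(\sigma). \tag{3}$$
Hence $\varepsilon(\sigma)$ depends only on $S$.

Let $\mathcal F$ be the space of functions $F$ on finite multisets for which $(F(S)-F(S+r))/p_r$ does not depend on $r$. Denote this quotient by $DF(S)$. The expression
$$F(S)-F(S+r)-F(S+r')+F(S+r+r')=p_r\bigl(DF(S)-DF(S+r')\bigr)$$
is symmetric in $r$ and $r'$. Dividing it by $p_rp_{r'}$ shows that $DF\in\mathcal F$. By (3), $f\in\mathcal F$, and so $\varepsilon=-Df\in\mathcal F$.

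Put $Z=\mathrm{Id}-D$. On $\mathcal F$, adding a type $r$ to the argument is the operator $(1-p_r)\mathrm{Id}+p_rZ$. Therefore
$$\varepsilon(S)=\Bigl(\prod_{r\in S}\bigl((1-p_r)\mathrm{Id}+p_rZ\bigr)\varepsilon\Bigr)(\emptyset)=\mathbb E\,w_{1+N_S},$$
where $w_{k+1}=(Z^k\varepsilon)(\emptyset)$.

Choose types with $p_r\to1$. The value of $\varepsilon$ on $k$ copies of $r$ tends to $w_{k+1}$, so $1=w_1\ge w_2\ge\dots\ge0$. Define $K$ by $\Pr(K\ge k)=w_k$. Then $\varepsilon(S)=\Pr(N_S<K)$. ∎

### Proof of Lemma 1

Put $\Phi(S)=\phi(q(S))$ and $\Psi=\Phi-f$. We must show that
$$m(S)-v^\pi(S)\le\Psi(S). \tag{4}$$

*The function $\Psi$ is submodular.* Since $G_\phi\ge0$, condition (2) gives
$$I(S;U\mid A)\le G_\phi(\alpha,s,u)+G_\phi(\alpha,u,s),$$
where $\alpha,s,u$ are the widths of $A,S,U$. The right side equals $\phi(\alpha+s)+\phi(\alpha+u)-\phi(\alpha)-\phi(\alpha+s+u)$. So this is the submodular inequality for $\Psi$.

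*Reduction to $m(V)=\Phi(V)$.* Let $Q_k$ and $M_k$ be the sums of $q$ and $m$ over the first $k$ items of $\pi$. The points $(Q_k,M_k)$ form a concave polygonal line below the graph of $\phi$.

Replace each $m_i/q_i$ by $\max(m_i/q_i,\tau)$, with $\tau$ chosen so that $M_n=\phi(Q)$. This replaces a final part of the line by a segment whose endpoints lie on or below the graph. The new line is thus still concave and below the graph. Since $m$ has only increased, it suffices to prove (4) for the new vector.

*Reduction to blocks.* The concave lines with these abscissae, from $(0,0)$ to $(Q,\phi(Q))$ and with $M_k\le\phi(Q_k)$, form a polytope. As (4) is affine in $m$, we may assume that our line is a vertex of it.

Every corner of such a line lies on the graph of $\phi$. Indeed, suppose a corner lies strictly below the graph. By concavity of $\phi$, so do the interiors of its two adjacent segments. The corner can then be moved slightly up or down, keeping those segments straight and their other ends fixed. Both moves stay in the polytope, a contradiction.

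So $\pi$ splits into consecutive blocks $B_1,\dots,B_\ell$ on which $m_i/q_i$ is constant, and $m(A_j)=\Phi(A_j)$ for $A_j=B_1\cup\dots\cup B_j$.

*One block.* Fix $j$, and put $A=A_{j-1}$, $S_j=S\cap B_j$ and $U=B_j\setminus S$. Let $\alpha,s,u$ be their widths. Then
$$m(S_j)=\frac{s}{s+u}\bigl(\Phi(A_j)-\Phi(A)\bigr)=\Phi(A\cup S_j)-\Phi(A)-G_\phi(\alpha,s,u).$$
Since $v^\pi(A_j)=f(A_j)$ and $v^\pi(A\cup U)\le f(A\cup U)$, we also have
$$v^\pi(S_j)\ge f(A_j)-f(A\cup U)=f(A\cup S_j)-f(A)-I(S_j;U\mid A).$$
If $S_j$ or $U$ is empty, both $G_\phi$ and $I$ vanish. Otherwise (2) applies. In either case,
$$m(S_j)-v^\pi(S_j)\le\Psi(A\cup S_j)-\Psi(A)\le\Psi(S\cap A_j)-\Psi(S\cap A_{j-1}),$$
where the last step uses the submodularity of $\Psi$. Summing over $j$ gives (4). ∎

### Proof of Lemma 2

**(a)** A normalized barrier is nonnegative, so $m_0(S)\le\phi(q(S))$ for all $S$. Lemma 1 preserves these inequalities in every round. In particular,
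$$m_{t,i}\le\phi(q_i)\le q_i\phi'(0).$$

**(b)** We reflect the problem. The function $\tilde f(S)=f(V\setminus S)-f(V)$ is submodular, and $B(\tilde f)=-B(f)$. Its vertex for the reverse of $\pi$ is $-v^\pi$.

Condition (2) for $\tilde f$ and $\tilde\phi(y)=\phi(Q-y)$ at $(A,S,U)$ is exactly condition (2) for $f$ and $\phi$ at $(V\setminus(A\cup S\cup U),U,S)$. So $\tilde\phi$ is a normalized barrier for $\tilde f$. Now apply (a) to $-m_t$.

**(c)** Put $\lambda_j=(z_j-\hat z_j)/q_j$. By optimality, $\hat z$ maximizes the linear form $\lambda$ over $B(f)$. Fix $i$ and let $A=\{j:\lambda_j>\lambda_i\}$. Then $\hat z(A)=f(A)$.

On $V'=V\setminus A$, consider
$$f'(S)=f(A\cup S)-f(A).$$
It has the barrier $y\mapsto\phi(q(A)+y)$, of height at most $H$. Also $\hat z(S)\le f'(S)$ for all $S\subseteq V'$. Let $v'_t$ be the vertex of $B(f')$ for the restriction of $\pi_t$ to $V'$. By submodularity, $v'_t\le v^{\pi_t}$ on $V'$.

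Define $m'_t=m_t-t\lambda_iq$ on $V'$. The restriction of $\pi_t$ sorts $m'_{t-1,j}/q_j$, and $m'_t=m'_{t-1}-v'_t+z'_t$ with
$$z'_{t,j}=\hat z_j+q_j(\lambda_j-\lambda_i)-(v^{\pi_t}_j-v'_{t,j})\le\hat z_j .$$
Part (a) therefore gives
$$t\hat z_i-\sum_{s\le t}v_i^{\pi_s}=m'_{t,i}\le q_iH.$$
The reflection in (b) gives the opposite inequality. ∎

### Proof of Lemma 3

Write $\alpha=p(A)$, $s=p(S)$, $u=p(U)$, and let $I_k$ be $I(S;U\mid A)$ for $f_k$. If $\psi=-\phi''$, then
$$G_\phi(\alpha,s,u)=\int_0^{s+u}\frac{\min\{uy,\ s(s+u-y)\}}{s+u}\,\psi(\alpha+y)\,dy. \tag{5}$$
The tent function in this integral has area $su/2$.

**(a)** For single items, $I(i;j\mid A)=p_ip_j\Pr(N_A=k-1)$. Adding the items of $S$ and $U$ one at a time gives
$$I_k=\sum_{i\in S,\ j\in U}p_ip_j\Pr(N_{A_{ij}}=k-1)$$
for some sets $A\subseteq A_{ij}\subseteq A\cup S\cup U$.

A sum $N$ of independent Bernoulli variables is unimodal, with a mode $\mu$ within distance $1$ of its mean [11]. Hence, for every integer $l$,
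$$\Pr(N=l)\le\frac1{1+|l-\mu|}\le\frac1{\max(1,|l-\mathbb EN|)}.$$
Let $\Delta$ be the distance from $k-1$ to the interval $[\alpha,\alpha+s+u]$. It follows that $I_k\le su/\max(1,\Delta)$.

We also have $I_k\le f_k(A\cup S)-f_k(A)\le s$, and likewise $I_k\le u$. Together,
$$I_k\le\frac{su}{\max(1,\Delta,s,u)}\le\frac{4su}{1+\Delta+s+u}.$$

Take $\psi(y)=8/(1+|y-k+1|)$. On $[\alpha,\alpha+s+u]$ it is at least $8/(1+\Delta+s+u)$, so (5) proves (2). The height is $\int_0^P\psi\le16\ln(1+P/2)$.

**(b)** The quantity $I_k$ is the expectation of
$$\min(N_A+N_S,k)+\min(N_A+N_U,k)-\min(N_A,k)-\min(N_A+N_S+N_U,k).$$
This is at most $\min(k,N_U)$, and it vanishes if $N_S=0$ or $N_A\ge k$. By independence,
$$I_k\le\Pr(N_A<k)\,\min(1,s)\,\min(k,u). \tag{6}$$

Put $c=(k+3)(k+4)$, and define
$$\theta(y)=-\ln(3+y)+\frac{c}{3+y},\qquad\phi_k(y)=y\,\theta(y).$$
Then
$$\psi_k(y):=-\phi_k''(y)=\frac1{3+y}+\frac3{(3+y)^2}+\frac{6c}{(3+y)^3}.$$

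The function $-\theta'(y)=1/(3+y)+c/(3+y)^2$ is decreasing and equals $1$ at $y=k+1$. For $s\ge1$ we have
$$\frac1s-\frac1{s+k+3}=\frac{k+3}{s(s+k+3)}\le\frac{c}{(s+k+3)^2}.$$
Thus $-\theta'(s+k)\ge\min(1,1/s)$ for all $s>0$, and
$$G_{\phi_k}(0,s,u)=s\bigl(\theta(s)-\theta(s+u)\bigr)\ge\min(1,s)\min(k,u).$$
Since $\psi_k(\alpha+y)\ge(1+\alpha/3)^{-3}\psi_k(y)$, formula (5) yields
$$G_{\phi_k}(\alpha,s,u)\ge(1+\alpha/3)^{-3}\min(1,s)\min(k,u). \tag{7}$$

For $k=1$ we have $\Pr(N_A=0)\le e^{-\alpha}\le(1+\alpha/3)^{-3}$. So $\phi_1$ is a barrier, by (6) and (7). Here $c=20$, and the height is
$$\int_0^P\psi_1\le\ln(1+P/3)+1+\tfrac{20}3.$$
After normalization, the slopes at the two ends are
$$\theta(0)-\theta(P)\le\ln(1+P/3)+\tfrac{20}{3},\qquad P\theta'(P)\ge-1-\tfrac{20}{12}>-3.$$

For general $k$, Markov's inequality gives
$$\Pr(N_A<k)\le2^{k-1}\,\mathbb E\,2^{-N_A}\le2^{k-1}e^{-\alpha/2}.$$
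So there is an $\alpha_k\ge0$, depending only on $k$, with
$$\Pr(N_A<k)\le\bigl(1+(\alpha-\alpha_k)^+/3\bigr)^{-3}.$$
Take $\psi(y)=\psi_k((y-\alpha_k)^+)$. As $\psi_k$ is decreasing, $\psi(\alpha+y)\ge\psi_k((\alpha-\alpha_k)^++y)$. Now (5), (6) and (7) give (2). The height is at most $\alpha_k\psi_k(0)+\int_0^P\psi_k\le\ln(1+P)+C_k$. ∎

### Proof of Theorem 2

We have $f=\sum_k\Pr(K=k)f_k$. The term $k=\infty$ is additive, so it contributes nothing to $I$. Averaging the normalized barriers of Lemma 3(a) gives a barrier for $(f,p)$ of height at most $16\ln(1+P/2)$.

Apply Lemma 2(a) and (b) with $q=p$, $m_t=p\odot d_t$ and $z_t=p\odot x_t\in B(f)$. ∎

### Proof of Theorem 3

**A lower bound for all policies.** For a nonempty set $S$, let
$$\eta(S)=\min_{\emptyset\ne T\subseteq S}\frac{1-\varepsilon(T)}{p(T)}.$$
Start with $S_0=V$. In round $t\le n-1$, let $j=j_t$ be the item of $S_{t-1}$ that the policy ranks highest. Put $S_t=S_{t-1}-j$.

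The item $j$ precedes every item of $S_t$. So, for $T\subseteq S_t$, submodularity gives
$$v^{\pi_t}(T)\le f(T+j)-f(\{j\})=f(T)-p_j(1-\varepsilon(T))\le f(T)-p_j\,\eta(S_t)\,p(T).$$
Hence some point of $B(f)$ dominates $v^{\pi_t}+p_j\eta(S_t)\,p$ on $S_t$. Choosing it as $p\odot x_t$ raises every deficit in $S_t$ by at least $p_j\eta(S_t)$. The last remaining item ends with deficit at least
$$\sum_{t=1}^{n-1}p_{j_t}\,\eta(S_t). \tag{8}$$

If the policy sees each target first, begin with an arbitrary target and issue the targets above one round later. The extra target is nonnegative, and the extra ranking removes at most $1$.

Finally, suppose that $\eta(S)\ge\beta/(M+p(S))$ for all $S$, where $\beta,M>0$. Using $y\ge\ln(1+y)$ and telescoping, (8) is at least
$$\beta\ln\frac{M+P}{M+1}. \tag{9}$$

**(i)** When $K=1$,
$$1-\varepsilon(T)\ge1-e^{-p(T)}\ge\frac{p(T)}{1+p(T)}.$$
So (9) holds with $\beta=M=1$. The upper bounds follow from Lemmas 2 and 3(b).

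**(ii)** Put $\delta_j=w_j-w_{j+1}$ and $\bar\delta_j=(\delta_1+\dots+\delta_j)/j$. By convexity both sequences are nonincreasing. Hence $\eta(S)=\bar\delta_{|S|}$, and (8) is the claimed sum.

For the upper bound, put $\theta_j=\sum_{l=j}^{n-1}\bar\delta_l$. Let $\phi(0)=0$ and $\phi(j)=j\theta_j$, with linear interpolation. Its increments are
$$\phi(j)-\phi(j-1)=\theta_j+w_j-w_1.$$
Its slope therefore drops by $\delta_j+\bar\delta_j\ge0$ at $j$. It is normalized, with $\phi'(0)=\theta_1$ and $\phi'(n)=-(w_1-w_n)\ge-\theta_1$. By Lemma 2, it remains to verify (2).

Suppose $|A|=a$, and consider the shifted weights $w_{a+1},\dots,w_n$. The same construction for them has slope drops
$$\delta_{a+j}+\frac{\delta_{a+1}+\dots+\delta_{a+j}}{j}\le\delta_{a+j}+\bar\delta_{a+j}.$$
The gap $G_\phi$ is a nonnegative combination of slope drops. It thus suffices to treat $A=\emptyset$ for an arbitrary nonincreasing convex sequence.

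Let $W(j)=w_1+\dots+w_j$ and fix $b=|S|+|U|$. As a function of $s=|S|$, the slack in (2) is
$$R(s)=\phi(s)-s\theta_b-W(s)-W(b-s)+W(b).$$
We have $R(0)=R(b)=0$ and
$$R(s)-R(s-1)=\theta_s-\theta_b+w_{b-s+1}-w_1.$$
These increments form a convex sequence in $s$, and the last one is zero. So all positive increments come before all nonpositive ones. Since they sum to zero, $R\ge0$.

**(iii)** Let $\beta_0=\Pr(K<\infty)$. Strictness implies $\Pr(K=1)>0$. Fix $0<\beta<\beta_0$. By Chebyshev's inequality there is an $M_0$ such that
$$1-\varepsilon(T)=\Pr(N_T\ge K)\ge\beta\qquad\text{whenever }p(T)\ge M_0.$$
For $p(T)<M_0$, the estimate in (i) gives
$$\frac{1-\varepsilon(T)}{p(T)}\ge\frac{\Pr(K=1)}{1+M_0}.$$
So (9) holds with $M=(1+M_0)/\Pr(K=1)$. Letting $\beta\to\beta_0$ gives the lower bound.

For the upper bound, fix $k_0$. Average the barriers of Lemma 3(b) for $k\le k_0$ and those of Lemma 3(a) for $k>k_0$. The resulting height is at most
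$$\bigl(\beta_0+16\Pr(k_0<K<\infty)\bigr)\ln(1+P)+\max_{k\le k_0}C_k.$$
Let $P\to\infty$ and then $k_0\to\infty$. ∎

### Proof of Theorem 4

Put $z=p\odot\zeta$ and $m_t=tz-\sum_{s\le t}v^{\pi_s}$. The $i$-th score in (1) equals $g\,m_{t,i}/(t\,p_i)$. Since $m_0=0$, every first ranking sorts $m_0$.

**(i)** Apply Lemma 2(c) with $q=p$ and the barrier of Theorem 2. Here $\hat z=p\odot\hat{\mathcal E}$.

**(ii)** Suppose $\mathcal E^*$ is feasible and $\hat{\mathcal E}$ lies in the relative interior. Then $\zeta-\hat{\mathcal E}$ is a constant vector. The conservation law gives
$$g(\hat{\mathcal E}-\mathcal E^*)=\rho-\bar\rho\,\mathbf 1,\qquad\bar\rho=p^\top\rho/P.$$
Substituting $\mathbf 1=(p-\gamma\kappa\rho)/(1-\gamma)$ shows that $\hat{\mathcal E}-\mathcal E^*$ is a positive multiple of $\rho$ plus a multiple of $p$. Since $p$ is normal to $\Pi(V)$, this is the optimality condition for $\mathcal E^{g'}$ for some $g'>0$.

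For the counterexample, take $1>\rho_1>\rho_2>\rho_3>\rho_4\ge0$, so that $1>p_1>p_2>p_3>p_4$. The rankings that put $\{1,2\}$ above $\{3,4\}$ span a rectangular face, with edge directions
$$\chi=(p_2,-p_1,0,0),\qquad\chi'=(0,0,p_4,-p_3).$$
Let $\mathcal E^*$ be its centre. For large $g$, the point
$$\mathcal E^*+\frac1g\Bigl(\frac{\rho_1-\rho_2}{p_1+p_2}\,\chi+\frac{\rho_3-\rho_4}{p_3+p_4}\,\chi'\Bigr)$$
lies in the relative interior of this face. Subtracting it from $\zeta$ leaves a vector that is constant on each pair and larger on the first pair. By Edmonds' theorem, this is the optimality condition for the weighted projection. So the point is $\hat{\mathcal E}$.

If $\hat{\mathcal E}$ were Pareto-optimal, the gradients of the two objectives along the face would be parallel. Since $\rho^\top\chi=(1-\gamma)(\rho_1-\rho_2)$, and similarly for $\chi'$, this would require
$$\frac{p_1^2+p_2^2}{p_1+p_2}=\frac{p_3^2+p_4^2}{p_3+p_4}.$$
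But the left side exceeds $p_2$ and the right side is less than $p_3$.

**(iii)** The rescaled controller sorts $m_{t,i}/q_i$ with $q_i=p_i^2$. For these widths, the projection in Lemma 2(c) is $\hat z=p\odot\mathcal E^g$.

We have $(1-\gamma)p_i\le q_i\le p_i$. Hence (6) gives
$$I(S;U\mid A)\le(1-\gamma)^{-2}\,e^{-q(A)}\min(1,q(S))\min(1,q(U)).$$
By (7), $(1-\gamma)^{-2}\phi_1$ is a barrier for $(f,q)$. Its height satisfies
$$H\le(1-\gamma)^{-2}\bigl(\ln(1+n)+8\bigr).$$
Lemma 2(c) now yields $t\,|\mathcal E^g_i-\bar{\mathcal E}_{t,i}|\le p_iH\le H$. ∎

## B Click Models

**Position Based Model.** Weights $1=w_1\ge w_2\ge\dots\ge0$ define the budget model with $p\equiv1$ and $\Pr(K\ge k)=w_k$.

**DBN and its variants.** In the DBN, $\varepsilon(S)=\prod_{i\in S}\gamma(1-\kappa\rho_i)$. This is the budget model with $K=1$ and $p_i=1-\gamma(1-\kappa\rho_i)$. We assume $p_i>0$, which is automatic for $\gamma<1$. The cascade, simplified DBN, dependent click and click chain models are reduced to this form in [17].

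**Users who need several documents.** Suppose the user stops after finding $K$ relevant documents [9, 14], and item $i$ is relevant independently with probability $\rho_i>0$. This is the budget model with $p=\rho$. In general it is neither a PBM nor a DBN.

**Rank-dependent dependent click model.** Here the user continues past an item of attractiveness $a$ at rank $k$ with probability $1-a(1-\lambda_k)$. Thus
$$\varepsilon(a,a')-\varepsilon(a',a)=(a-a')(\lambda_1-\lambda_2).$$
If $\lambda_1\ne\lambda_2$ and two attractiveness values occur, the exposure depends on the order of the preceding items, so this is not a budget model. When it is strict, Theorem 1 shows that it has no conservation law of the form (a) and no index rule. It also shows that the controller has linearly growing deficits on some sequence of sublists and feasible targets.
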